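# A Short Proof of the Generalization Bounds for Semi-supervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor trained on a large source sample and a small target sample needs a guarantee on its target error. Li et al. (CVPR 2021) state such guarantees for classification and regression, in terms of the empirical divergence between the domains and the distance between their optimal predictors. We give one short proof for both tasks. It removes the usual step of estimating the divergence: the empirical divergence is biased upward, so the bound holds in expectation, and one application of McDiarmid's inequality finishes the argument. The resulting remainder is sharper than the original. The published statements omit a hypothesis and are false without one. We identify the exact condition needed, and prove the bounds for every hypothesis class and pair of domains for which they are true.

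## 1. Introduction

Training error predicts test error when the two are measured on the same distribution. In semi-supervised domain adaptation (Semi-DA), only a small part of the labeled data comes from the test distribution, so a bound must also pay for the difference between the domains. The main result of Li et al. [1, Theorems 4.1 and 4.2] splits this cost into an empirical divergence between feature distributions, a distance between optimal predictors, and label noise.

Their proof uses eight lemmas, four for each task. It bounds the source and target risks separately and merges the results. It also ends with the population divergence, whereas the theorems contain the empirical one. The standard way to close that gap is a further uniform convergence argument on each sample, over the sets on which hypotheses disagree. This raises a question: *does the divergence have to be estimated at all?*

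It does not. The proof needs only a lower bound on the mean of the empirical divergence, and Jensen's inequality gives one for any family of sets. Our contributions are as follows.

- We prove both bounds by studying a single random variable. The proof uses no union bound, no contraction or covering argument, and no complexity estimate for the disagreement sets.
- We obtain explicit constants and a complexity term that depends only on the total number of labeled points.
- We show that the statements in [1] cannot hold exactly as printed. They hold when the optimal predictors belong to the hypothesis class, as the original proof implicitly assumes. Our proof also covers a weaker condition, which we show to be necessary.

## 2. Related Work

### 2.1 Domain Adaptation

Blitzer et al. [2] and Ben-David et al. [3] analyze weighted combinations of source and target errors. Our triangle inequality through a reference predictor comes from this line of work. Zhao et al. [4] use the labeling functions as references and treat real-valued hypotheses by integrating over thresholds. We borrow both steps. Wang and Mao [5, Appendix D.3] note that such arguments apply when the labeling functions are in, or close to, the hypothesis class.

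To pass from the population divergence to the empirical one, [2, 3, 4] and Mansour et al. [6] prove or invoke uniform convergence over a disagreement class, following Kifer et al. [7]. This is the step we remove.

### 2.2 Concentration with Data-dependent Penalties

Mohri and Muñoz Medina [8, Theorem 1] and Awasthi et al. [9, Theorem 1] apply symmetrization and McDiarmid's inequality to a sample pooled from different distributions. Our treatment of the risks follows theirs. Those theorems contain a population discrepancy. An empirical discrepancy appears in [9, Section 5.1], but it depends on the labels.

Placing a random penalty inside the variable to be concentrated is an idea from the maximal discrepancy bound of Bartlett, Boucheron and Lugosi [10], which concerns a single distribution. The upward bias of an empirical supremum is folklore. Our contribution is to use these two facts in place of divergence estimation.

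## 3. Preliminaries

### 3.1 Domains and Errors

The feature map is fixed. A domain $\mathcal D_e$, $e\in\{S,T\}$, is a distribution of $(Z,Y)\in\mathcal Z\times[0,1]$. The error of $h:\mathcal Z\to[0,1]$ is $\varepsilon_e(h)=\mathbb E_e|h(Z)-Y|$. In classification, labels and hypotheses are binary. We assume, as usual, that the suprema below are measurable.

The pseudo-dimension of a class $\mathcal H$ is the VC dimension of the functions $(z,t)\mapsto\mathbb 1[h(z)>t]$, $h\in\mathcal H$. For binary $\mathcal H$ it equals $VCdim(\mathcal H)$, so one statement can cover both tasks.

Let $f_e:\mathcal Z\to[0,1]$ be a fixed version of the conditional mean of $Y$ in classification, or of its conditional median in regression. Define the noise $n_e=\varepsilon_e(f_e)$ and put

$$K=\min\{\mathbb E_S|f_S-f_T|,\ \mathbb E_T|f_S-f_T|\}+n_S+n_T.$$

### 3.2 Semi-supervised Domain Adaptation

We observe two independent labeled i.i.d. samples: $S$ of size $n$ from $\mathcal D_S$, and $\tilde T$ of size $m$ from $\mathcal D_T$. Hats denote the corresponding empirical quantities. Write $N=n+m$ and $\beta=n/N$. The average loss over all $N$ points and its expectation are

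$$\widehat L(h)=(1-\beta)\widehat\varepsilon_T(h)+\beta\widehat\varepsilon_S(h),\qquad L(h)=(1-\beta)\varepsilon_T(h)+\beta\varepsilon_S(h).$$

**Definition 3.1.** For a family $\mathcal A$ of subsets of $\mathcal Z$, the population and empirical divergences are

$$\rho=\sup_{A\in\mathcal A}|\mathcal D_S(A)-\mathcal D_T(A)|,\qquad \widehat\rho=\sup_{A\in\mathcal A}|\widehat{\mathcal D}_S(A)-\widehat{\mathcal D}_T(A)|.$$

Let $\mathcal A(\mathcal H)$ consist of the sets $\{|h-h'|>t\}$ with $h,h'\in\mathcal H$ and $t\in[0,1]$. This family gives the divergence $d_{\mathcal H\Delta\mathcal H}$ of [1] in classification and $d_{\tilde{\mathcal H}}$ in regression.

Theorems 4.1 and 4.2 of [1] take $\mathcal A=\mathcal A(\mathcal H)$ and $\mathcal H$ of dimension $d$. They assert that, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$\varepsilon_T(h)\le\widehat L(h)+\beta(\widehat\rho+K)+O(R),\tag{1}$$

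where

$$R=\sqrt{\Big(\frac1m+\frac1n\Big)\log\frac1\delta+\frac dn\log\frac nd+\frac dm\log\frac md}.$$

We read this rate for $m,n\ge2d$, where the last two logarithms are bounded away from zero.

## 4. Generalization Bounds for Semi-supervised Domain Adaptation

We first state the bound and then describe exactly when (1) is valid. The proofs are in Appendix A.

**Theorem 4.1** (Classification and regression bound). *Let $\mathcal H\subseteq[0,1]^{\mathcal Z}$ have pseudo-dimension at most $d$, where $1\le d\le N$, and let $\mathcal A$ be any nonempty family of sets.*

*(a) If $\mathcal A$ contains $\{|h-f_e|>t\}$ for all $h\in\mathcal H$, $e\in\{S,T\}$ and $t\in[0,1]$, then*

$$\varepsilon_T(h)-\varepsilon_S(h)\le\mathbb E\widehat\rho+K\qquad\text{for all }h\in\mathcal H.\tag{2}$$

*(b) Whenever (2) holds and $0<\delta<1$, with probability at least $1-\delta$ every $h\in\mathcal H$ satisfies*

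$$\varepsilon_T(h)\le\widehat L(h)+\beta(\widehat\rho+K)+\sqrt{\frac{2d}{N}\log\frac{2eN}{d}}+\sqrt{\frac1m\log\frac1\delta}.\tag{3}$$

*For $m,n\ge2d$, the last two terms sum to at most $4R$.*

**Remark 4.1.** If $f_S,f_T\in\mathcal H$, part (a) applies to $\mathcal A(\mathcal H)$, and we obtain both bounds of [1] with their original divergences and coefficients. For arbitrary $f_S,f_T$, we obtain the same bounds with the divergence taken over $\mathcal A(\mathcal H\cup\{f_S,f_T\})$.

Some hypothesis is needed. The second lemma in the appendix of [1] bounds $\big|\mathbb E_S|h-f_T|-\mathbb E_T|h-f_T|\big|$ by $d_{\mathcal H\Delta\mathcal H}$, although $f_T$ need not lie in $\mathcal H$. This affects the conclusion as well as the proof.

**Proposition 4.2** (Counterexample). *Without a further hypothesis, (1) is false for both tasks, even with $d=1$ and a common noiseless labeling function.*

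Condition (2) is the weakest possible repair.

**Proposition 4.3** (Necessity). *Fix $\mathcal H$, $\mathcal D_S$ and $\mathcal D_T$. Suppose (1) holds at $\delta=1/2$ for all sufficiently large $m,n$, with an implied constant that may depend on these three objects. Then (2) holds for all $m,n\ge1$.*

Thus Theorem 4.1 proves (1), with implied constant 4, for every class and pair of domains for which (1) is true. Compared with (1), the bound (3) also has no term of order $\sqrt{d/m}$. This matters in Semi-DA, where $m\ll n$.

## 5. Conclusion

The Semi-DA bounds of [1] follow from an inequality in expectation and one concentration step. The argument treats classification and regression together and never requires the empirical divergence to converge. It also shows that (2) is precisely the hypothesis missing from the published statements.

## Appendix A. Proof

We use three textbook facts [11, Chapter 3 and Appendix D], and none of the lemmas of [1].

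- **Sauer's lemma.** A binary class of VC dimension at most $d$ has at most $(ek/d)^d$ patterns on $k\ge d$ points.
- **Massart's lemma.** If $V\subseteq[-1,1]^N$ is finite and the $\sigma_i$ are independent uniform signs, then $\mathbb E\max_{v\in V}\sum_i\sigma_iv_i\le\sqrt{2N\log|V|}$.
- **McDiarmid's inequality.** If $\Phi$ is a function of independent variables, and changing the $i$th changes $\Phi$ by at most $c_i$, then $\Pr(\Phi>\mathbb E\Phi+s)\le\exp(-2s^2/\sum_ic_i^2)$ for $s>0$.

### A.1 Proof of the classification and regression bound

We begin with the classical symmetrization bound. It replaces the two generalization theorems that [1] imports, and we include its proof for completeness. Thresholding is the standard way to bring in the pseudo-dimension [11, Chapter 11].

**Lemma A.1.** $\ \mathbb E\sup_{h\in\mathcal H}\big(L(h)-\widehat L(h)\big)\le r:=\sqrt{\frac{2d}{N}\log\frac{2eN}{d}}$.

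*Proof.* Attach an independent uniform $t_i\in[0,1]$ to each of the $N$ sample points. Write $W_i=(Z_i,Y_i,t_i)$, and let $(W_i')$ be an independent copy of $(W_i)$. Put

$$\ell_h(z,y,t)=\big|\mathbb 1[h(z)>t]-\mathbb 1[y>t]\big|,\qquad v_i(h)=\ell_h(W_i')-\ell_h(W_i).$$

Since $\int_0^1\ell_h(z,y,t)\,dt=|h(z)-y|$, the conditional mean of $\frac1N\sum_iv_i(h)$ given $S,\tilde T$ is $L(h)-\widehat L(h)$. By Jensen's inequality, and because exchanging $W_i$ with $W_i'$ preserves the joint law,

$$\mathbb E\sup_h\big(L(h)-\widehat L(h)\big)\le\mathbb E\sup_h\frac1N\sum_iv_i(h)=\mathbb E\sup_h\frac1N\sum_i\sigma_iv_i(h).$$

Given all $W_i,W_i'$, the vector $v(h)\in[-1,1]^N$ is determined by the values of $\mathbb 1[h(z)>t]$ at $2N$ points. By Sauer's lemma there are at most $(2eN/d)^d$ such vectors, and Massart's lemma gives the claim. ∎

*Proof of Theorem 4.1.* (a) The mean of a supremum is at least the supremum of the means, so $\rho\le\mathbb E\widehat\rho$. For $u\in\{f_S,f_T\}$, the inequality $\big||h-Y|-|h-u|\big|\le|u-Y|$ gives

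$$
\begin{aligned}
\varepsilon_T(h)-\varepsilon_S(h)-\varepsilon_S(u)-\varepsilon_T(u)
&\le\mathbb E_T|h-u|-\mathbb E_S|h-u|\\
&=\int_0^1(\mathcal D_T-\mathcal D_S)\big(|h-u|>t\big)\,dt\ \le\ \rho .
\end{aligned}\tag{4}
$$

By the triangle inequality, $\varepsilon_S(u)+\varepsilon_T(u)$ is at most $n_S+n_T+\mathbb E_T|f_S-f_T|$ for $u=f_S$, and at most $n_S+n_T+\mathbb E_S|f_S-f_T|$ for $u=f_T$. The better choice gives (2).

(b) Consider

$$\Phi=\sup_{h\in\mathcal H}\big(\varepsilon_T(h)-\widehat L(h)\big)-\beta(\widehat\rho+K).$$

Since $\varepsilon_T=L+\beta(\varepsilon_T-\varepsilon_S)$, condition (2) gives

$$\Phi\le\sup_h\big(L(h)-\widehat L(h)\big)+\beta(\mathbb E\widehat\rho-\widehat\rho).$$

Hence $\mathbb E\Phi\le r$ by Lemma A.1.

Changing one source point changes $\Phi$ by at most $1/N+\beta/n=2/N$. Changing one target point changes it by at most $1/N+\beta/m=1/m$. As $N^2\ge4nm$,

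$$\sum_ic_i^2=\frac{4n}{N^2}+\frac1m\le\frac2m.$$

McDiarmid's inequality gives $\Pr(\Phi>r+s)\le e^{-ms^2}$. Taking $s=\sqrt{\log(1/\delta)/m}$ proves (3).

Finally, let $m,n\ge2d$. Then $s\le R$. For $x\ge2$, the function $\log(2ex)/x$ is decreasing and at most $4\log(x)/x$. Therefore $r^2\le8\frac dn\log\frac nd\le8R^2$, and $r+s\le4R$. ∎

This completes the proof of the bound. The remaining subsections concern its scope.

### A.2 Proof of the counterexample and of necessity

*Proof of Proposition 4.2.* Let $\mathcal Z=\{0,1\}$ and $Y=Z$ in both domains, with $\mathcal D_S(Z=1)=1/4$ and $\mathcal D_T(Z=1)=3/4$. Let $\mathcal H$ consist of the constants $0$ and $1$. Its VC dimension and pseudo-dimension are both 1.

Here $K=0$. Also $\mathcal A(\mathcal H)=\{\emptyset,\mathcal Z\}$, so $\rho=\widehat\rho=0$. For $h=0$, the left side of (1) is $3/4$. As $m,n\to\infty$ with any fixed ratio, the right side tends in probability to $3/4-\beta/2$. So (1) fails with probability tending to one. ∎

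The same example shows that the population bound in [4, Theorem 4.1] needs an additional hypothesis.

*Proof of Proposition 4.3.* Fix $h$, $m$ and $n$. Draw $k$ independent blocks, each with $n$ source points and $m$ target points, and let $\widehat L_j$ and $\widehat\rho_j$ be computed on block $j$. The union of the blocks has the same weight $\beta$. Its empirical divergence is at most $\frac1k\sum_j\widehat\rho_j$, by the triangle inequality. Applying (1) to the union shows that, for large $k$, with probability at least $1/2$,

$$\varepsilon_T(h)\le\frac1k\sum_{j=1}^k\big(\widehat L_j(h)+\beta\widehat\rho_j\big)+\beta K+o(1).$$

By the law of large numbers, $\varepsilon_T(h)\le L(h)+\beta(\mathbb E\widehat\rho+K)$. Subtracting $L(h)$ and dividing by $\beta$ gives (2). ∎

### A.3 Discussions

**Other versions of the divergence.** Suppose $\widehat\rho$ is computed from $k\ge m$ target points, which may be unlabeled and may include points of $\tilde T$. The vector of target differences $c_i$ then has Euclidean norm at most $(1-\beta)/\sqrt m+\beta/\sqrt k\le1/\sqrt m$, so Theorem 4.1 is unchanged. Replacing $\widehat\rho$ by the constant $\rho$ throughout gives the population version stated in the appendix of [1].

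**Noisy classification.** A conditional mean lies in a binary class only when the labels are noiseless. To keep the divergence $d_{\mathcal H\Delta\mathcal H}$ under noise, it suffices that $f_S$ and $f_T$ be mixtures of hypotheses. Indeed, for binary $h$ and a mixture $u=\sum_jp_jh_j$, we have $|h-u|=\sum_jp_j|h-h_j|$. So $\mathbb E_T|h-u|-\mathbb E_S|h-u|\le\rho$, as (4) requires.

**The empirical divergence need not converge.** In regression, the step we removed can fail. Enumerate the finite unions of rational intervals in $[0,1]$ as $A_1,A_2,\dots$, and let $\mathcal H$ consist of the functions $3^{-j}$ and $3^{-j}(1+\mathbb 1_{A_j})$ for $j\ge1$. These are totally ordered pointwise, so $Pdim(\mathcal H)=1$. Yet $\mathcal A(\mathcal H)$ contains every $A_j$. If both feature distributions are uniform, then $\rho=0$ while $\widehat\rho=1$ almost surely.

**Bounded labels.** The generalization lemmas used in [1] require a bounded loss, and (1) cannot hold with a universal constant otherwise. Take a one-point feature space, $\mathcal H=\{0,1\}$ and source label $0$. Let the target label be $M$ with probability $p=1/(4m)$ and $0$ otherwise. Both medians are $0$, and $\varepsilon_T(0)=K=pM$. With probability at least $3/4$ all observed labels vanish. Then (1) reads $(1-\beta)pM\le O(R)$, which fails for large $M$.
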